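# THE MOREAU ENVELOPE HAS NO EXPLICIT SUBSTITUTE IN PERSONALIZED FEDERATED COMPOSITE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized methods for federated composite optimization (FCO) replace each client's loss by an envelope. The Moreau envelope is smooth and preserves convexity, but it needs an inner loop. The forward-backward envelope (FBE) is explicit, but it loses convexity and its smoothness depends on third derivatives. We prove that no envelope has both advantages. In high dimension, evaluating any smooth or weakly convex envelope to accuracy $\varepsilon$ takes $\Omega(\log(1/\varepsilon)/\log(K\log(1/\varepsilon)))$ successive oracle calls, however the envelope is defined. Here $K$ bounds its curvature and its deviation from the Moreau envelope. The bound holds for randomized parallel algorithms with access to derivatives of all orders. The Moreau envelope needs only $\lceil\log(2/\varepsilon)/\log K\rceil$ gradient calls, so it is the cheapest such envelope up to a factor $O(\log\log(1/\varepsilon))$.

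## 1 INTRODUCTION

In federated learning, clients train a model together without pooling their data. Structural requirements such as sparsity lead to FCO (Yuan et al., 2021),

$$\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N\big(f_i(w)+h(w)\big),\tag{1}$$

with smooth $f_i$ and a convex regularizer $h$. One model rarely suits all clients. A common remedy is to replace $f_i+h$ by an envelope, which measures the loss after adaptation from $w$.

Two designs are in use. pFedMe (T Dinh et al., 2020) takes the Moreau envelope and solves an inner problem at every evaluation. Per-FedAvg (Fallah et al., 2020) and the paper on which this work builds (pFedFBE paper) take explicit formulas. The latter uses the FBE (Patrinos and Bemporad, 2013; Stella et al., 2017), with the aim of keeping the properties of the Moreau envelope without the inner problem.

The explicit formulas achieve this only in part. They preserve convexity for quadratic losses (Giselsson and Fält, 2018), or under step size restrictions involving third derivatives (Finn et al., 2019). In general they turn a convex problem (1) into a nonconvex one. We ask whether a better formula exists.

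Earlier negative results restrict the formula or concern other tasks. Bertsekas (1975) showed that exact penalties of the classical form are in general nonsmooth, which does not cover penalties that use derivatives. Adly et al. (2019) excluded a family of formulas for the proximal operator of a sum. Charles and Rush (2021) showed that local gradient steps need not define a gradient field. Kornowski and Shamir (2022) proved that dimension-free smoothing of nonconvex Lipschitz functions is intractable. Classical lower bounds (Nemirovski and Yudin, 1983) address a prescribed minimization problem, and leave open whether another envelope is cheaper. On the positive side, Bok and Altschuler (2025) transfer particular algorithms from smooth to composite problems, without a surrogate loss.

**Our Contributions.** We prove a lower bound that ranges over all envelopes as well as all algorithms. We know of no earlier bound of this kind for convex losses.

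- With $k$ stages of oracle calls, no smooth or weakly convex envelope can be evaluated to accuracy $(Kk)^{-Ck}$ (Theorem 1). The Moreau envelope attains $2K^{-k}$. The resulting call complexity is tight for $K\ge\log(1/\varepsilon)$, and tight up to $\log\log(1/\varepsilon)$ otherwise.
- Two separate tasks are shown to need an inner loop. One is personalization, even when $h=0$. The other is smoothing an $\ell_1$-regularized loss, even when no personalization is required.
- When $h=0$ and the Hessian is $\rho$-Lipschitz, the best parameter $K$ of an explicit $k$-stage envelope is $\rho^{\Theta(1/k)}$ for large $\rho$. Hence no finite formula removes the dependence on $\rho$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and $z_-=\max(-z,0)$ coordinatewise. The constants $c,C$ and those in $O(\cdot)$ are absolute. The symbol $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $k$ alone.

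## 2 ENVELOPES FOR PERSONALIZED FEDERATED LEARNING

We fix one client and drop its index. The Moreau envelope and the FBE are

$$M_\lambda(w)=\min_\theta\ f(\theta)+h(\theta)+\tfrac\lambda2\|\theta-w\|^2,$$

$$F_\lambda(w)=\min_\theta\ f(w)+\langle\nabla f(w),\theta-w\rangle+h(\theta)+\tfrac\lambda2\|\theta-w\|^2 .$$

If $f$ is convex and $L$-smooth and $\lambda>L$, then $M_{\lambda-L}\le F_\lambda\le M_\lambda$. The values are close, but the curvatures need not be. For $d=1$ and $h=0$ we have $F_\lambda''=f''-((f'')^2+f'f''')/\lambda$, which can be arbitrarily negative.

### 2.1 PROBLEM FORMULATION

We choose units in which the smoothness constant and the gradient bound equal one. Let $\mathcal F_d(\rho)$ be the class of strongly convex $C^\infty$ functions on $\mathbb R^d$ with $1$-Lipschitz gradient and $\rho$-Lipschitz Hessian. The regularizer $h$ is convex, $1$-Lipschitz and fully known.

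**Definition 1** *Let $K\ge2$, and let $E$ assign a function $E_f:\mathbb R^d\to\mathbb R$ to each $f\in\mathcal F_d(\rho)$.*

- *$E$ is a $K$-personalizing envelope if $M_{1/K}\le E_f\le M_K$ and $E_f+\frac K2\|\cdot\|^2$ is convex.*
- *$E$ is a $K$-smoothing envelope if $M_{1/K}\le E_f\le f+h$ and $\nabla E_f$ is $K$-Lipschitz.*

*The curvature conditions are required only on convex sets on which $\|\nabla f\|\le1$.*

The lower bound on $E_f$ says that some model near $w$ achieves the claimed loss. The bound $E_f\le M_K$ gives the client some credit for adapting. In both cases $E_f$ and $f+h$ have the same minimizers. We assume no formula, no invariance and no continuity in $f$, only the measurability needed to take expectations.

An oracle call at a point returns the germ of $f$ there, and thus all its derivatives.

**Definition 2** *A $k$-stage evaluator is a randomized algorithm that receives $w$ and makes $k$ successive batches of at most $\exp(\sqrt d)$ oracle calls. It has accuracy $\varepsilon$ if, for all $f\in\mathcal F_d(\rho)$ and all $w$ with $\|\nabla f(w)\|\le1$, it returns $E_f(w)$ within $\varepsilon$ with probability at least $2/3$. For differentiable envelopes we also admit evaluators that return $\nabla E_f(w)$ instead.*

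### 2.2 ITERATED FBE: ALGORITHM

The upper bounds come from repeating the forward-backward step with a fixed center. Note that $V_1=F_\lambda$.

---
**Algorithm 1:** Iterated FBE

**input:** point $w$, parameter $\lambda$, number of stages $k$. Set $\theta_0=w$.

**for** $j=1,\dots,k$ **do** $\ \theta_j=\mathrm{prox}_{h/\lambda}\big(w-\nabla f(\theta_{j-1})/\lambda\big)$

**return** the vector $\lambda(w-\theta_k)$ and the value

$$V_k(w)=f(\theta_{k-1})+\langle\nabla f(\theta_{k-1}),\theta_k-\theta_{k-1}\rangle+h(\theta_k)+\tfrac\lambda2\|\theta_k-w\|^2.$$

---

**Proposition 1** *(a) $M_K$ is a convex envelope of both kinds. Algorithm 1 with $\lambda=K$ evaluates its value and gradient with accuracy $2K^{-k}$.*

*(b) If $h=0$ and $\lambda=\max\{4,\rho^{1/k}\}$, then $V_k$ is itself a $K$-personalizing envelope with $K=\max\{18,\rho^{1/k}\}$.*

Part (a) is standard. All proofs are in the appendix.

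## 3 LOWER BOUND

We work under the following assumption, with a sufficiently large $C$.

**Assumption 1**

(A1) *$K\ge2$, $k\ge2$, $d=2n\ge(Kk)^{Ck}$ and $\rho\ge d^2$.*

(A2) *$h=\nu\|\cdot\|_1$. Either $E$ is $K$-personalizing and $0\le\nu\le\frac1{2\sqrt d}$, or $E$ is $K$-smoothing and $\nu=\frac1{2\sqrt d}$.*

The idea is as follows. Weak convexity bounds $E_f$ at a point by its average at two neighbors at distance $s$, up to a multiple of $s^2$. We build a loss whose slope, seen from those neighbors, is larger by $s^2/\eta$. Repeating this comparison about $\eta/s^2$ times adds a unit slope at a cost proportional to $\eta$. The envelope therefore cannot reward a slope in a random direction, although Definition 1 forces it to.

We use one extension theorem.

**Proposition 2** (Wells, 1973; Le Gruyer, 2009) *Let values $p(X)$ and vectors $g(X)$ be given on a closed subset of a Euclidean space. Suppose that for all $X,X'$ in this set,*

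$$p(X')\le p(X)+\tfrac12\langle g(X)+g(X'),X'-X\rangle+\tfrac \Lambda4\|X-X'\|^2-\tfrac1{4\Lambda}\|g(X)-g(X')\|^2 .$$

*Then some function with $\Lambda$-Lipschitz gradient on the whole space has these values and gradients.*

The hypothesis holds with $\Lambda=5\Lambda_0$ whenever, for all $X,X'$,

$$|p(X')-p(X)-\langle g(X),X'-X\rangle|\le\Lambda_0\|X-X'\|^2,\qquad\|g(X)-g(X')\|\le\Lambda_0\|X-X'\|.\tag{2}$$

Our first ingredient is a chain that reveals one coordinate per stage. Such chains, and their random embedding, go back to Nemirovski (1994), Woodworth and Srebro (2016) and Carmon et al. (2020). What is particular here is property (c) below.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For $0<\eta\le1/100$ set

$$r_0=1,\qquad r_j=\eta^{2(j-1)}\ \ (j\ge1),\qquad s=\eta^{4k},\qquad\sigma(t)=t\,(1-\chi(\eta t)).$$

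For $q=(q_{-1},q_0,\dots,q_k)$ let $t=(t_0,\dots,t_k)$ with $t_j=q_j/r_j$. Define $\beta_0=\beta_1=\chi(q_0)$ and $\beta_{j+1}=\beta_{j-1}\chi(t_j/\eta)$ for $j\ge1$. For $(a,b)\in[0,2]\times[0,1]$ put

$$P_{a,b}(q)=\beta_0\,(q_{-1}+aq_1)+b\sum_{j=2}^kr_j^2\,\sigma(t_j)\,\beta_j.\tag{3}$$

**Lemma 1** *The following hold for $\|q\|\le100$.*

*(a) $P$ and its first two derivatives in $(q,a,b)$ are $O^*(1)$, and $\partial_jP=O^*(r_j)$ for $0\le j\le k$. Also $P=0$ if $|q_0|\le1$.*

*(b) If $j\ge1$ and $|q_l|\le s^2$ for all $l\ge j$, then the terms of (3) with index above $j$ vanish. The remaining terms depend only on $q_{-1},\dots,q_j$.*

*(c) We have $\partial_bP=O^*(\eta)$. There is a skew-symmetric matrix $\Omega_a$, acting only on $q_1,\dots,q_k$, with $\|\Omega_a\|\le4/r_k^2$ and*

$$\partial_aP_{a,1}(q)=\langle\nabla P_{a,1}(q),\Omega_aq\rangle+O^*\big(\eta(1+\|t\|^2)\big)\qquad\text{when }q_k=0.$$

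Thus, on the subspace that $k$ stages can reach, increasing the slope $a$ is almost a rotation. This lets us combine different slopes in one function.

A *step* consists of parameter pairs $\pi_0=(a,b)$ and $\pi_+=\pi_-$, where $\pi_+$ is obtained by adding $\delta$ to one entry of $\pi_0$, with $|\delta|\le s^2/\eta$. If that entry is $a$, we require $b=1$ and set $\Omega=\Omega_a$. Otherwise we set $\Omega=0$. Let $Q=\exp(\delta\Omega)$ and $\Theta=\mathrm{diag}(0,s/r_0,\dots,s/r_k)$, and define three isometries into $\mathbb R^{2k+4}$:

$$J_0q=(q,0),\qquad J_\pm q=\big((\cos\Theta)Qq,\ \pm(\sin\Theta)Qq\big).$$

For $i\in\{0,+,-\}$ let $P^i(X)=P_{\pi_i}(J_i^\top X)$. Let $\mathcal N_i$ be the closed $s^2$-neighborhood of $\{J_iq:\ q_k=0,\ \|q\|\le50\}$.

**Lemma 2** *For every step there is a function $G$ with $O^*(1)$-Lipschitz gradient such that $G=P^i$ on $\mathcal N_i$ for all three $i$.*

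We now turn these functions into losses. Write $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, and fix $g,z_0\in\mathbb R^n$ with $\|g\|\le2$ and $\|z_0\|\le1/8$. Draw independent uniform orthonormal frames $(v,v')$ and $(u_1,\dots,u_k,u_1',\dots,u_k')$ in $\mathbb R^n$. Define

$$Tx=\Big(\big(\langle g,z\rangle,\langle v,y\rangle,(\langle u_j,z\rangle)_{j\le k}\big),\ \big(0,\langle v',y\rangle,(\langle u'_j,z\rangle)_{j\le k}\big)\Big).$$

Let $\phi$ be a radial $C^\infty$ probability density on the ball of radius $s^2/4$ with $\int\|\nabla\phi\|\le8d/s^2$. One is obtained by mollifying the uniform density on the ball of half that radius. Put

$$S[H]=\alpha\,\big[(1-\chi(\|\cdot\|/10))H\big]*\phi,$$

and consider the perturbations

$$p^i=S[P^i\circ T],\qquad p^*=S[G\circ T],\qquad p_{\hat g,v}=S\big[\chi(\langle v,y\rangle)\langle\hat g,z\rangle\big]\quad(\|\hat g\|\le4).$$

They all vanish near the origin, and $\|T\|\le\sqrt5$. By Lemmas 1 and 2 we can fix $\alpha=k^{-O(1)}\le1/4$, independently of $\eta$, so that each has $\|\nabla p\|\le1/4$ and $\|\nabla^2p\|\le1/4$. We then choose

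$$\mu=\frac{\alpha}{100K},\qquad W=\frac K{\mu^2},\qquad\eta=\frac{\alpha^4}{10^{11}K^4}.$$

In particular $s=(Kk)^{-O(k)}$. By (A1), each $\nabla^2p$ is Lipschitz with constant $2d/s^2\le\rho$.

With $\Gamma(y,z)=((10\cdot\mathbf 1+y)/\mu,\ z)$, define

$$f_p(\Gamma x)=\tfrac14\|x\|^2+p(x)-\nu\langle\mathbf 1,\Gamma x\rangle,\qquad\mathcal E_p(x)=E_{f_p}(\Gamma x).$$

Then $f_p\in\mathcal F_d(\rho)$, and

$$(f_p+h)(\Gamma x)=\tfrac14\|x\|^2+p(x)+2\nu\|(\Gamma x)_-\|_1\ge0.\tag{4}$$

On $\mathcal R=\{\|y\|\le8,\ \|z\|\le1/4\}$ the first block of $\Gamma x$ is positive and $\|\nabla f_p(\Gamma x)\|\le1$. Hence Definition 1 gives

$$\mathcal E_p(0)=0,\qquad0\le\mathcal E_p\le25\ \text{ on }\mathcal R,\qquad\mathcal E_p+\tfrac W2\|\cdot\|^2\ \text{ is convex on }\mathcal R.\tag{5}$$

Let $v^0=v$, $v^\pm=v\cos s\pm v'\sin s$ and $x^i=(3v^i,z_0)$. An evaluator started at $x^i$ cannot tell $p^i$ from $p^*$.

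**Lemma 3** *Suppose that Assumption 1 holds and that $E$ has a $k$-stage evaluator with accuracy $(Kk)^{-Ck}$. Then $\mathbb E|\mathcal E_{p^i}(x^i)-\mathcal E_{p^*}(x^i)|\le77s^2$ for every step and every $i$.*

Define $\Phi(\hat g,z)=\mathbb E_v\,\mathcal E_{p_{\hat g,v}}(3v,z)-\frac94$. Summing over steps shows that a random slope cannot lower this average by much.

**Lemma 4** *Under the hypotheses of Lemma 3, let $u$ be uniform on the unit sphere of $\mathbb R^n$. For all $\|g\|\le2$, $\|z_0\|\le1/8$ and $a\in[0,2]$,*

$$\mathbb E_u\,\Phi(g+au,z_0)\ge\Phi(g,z_0)-\frac{\alpha^2}{5000K}.$$

This contradicts Definition 1, which gives our main result.

**Theorem 1** *Under Assumption 1, the envelope $E$ has no $k$-stage evaluator with accuracy $(Kk)^{-Ck}$.*

**Remark.** Independent runs can be averaged in parallel. So the theorem also bounds from below the bias of any $k$-stage gradient estimator whose variance and number of calls are polynomial in $d$. It concerns one evaluation started from $w$ alone. It does not exclude savings from warm starts, or unbiased estimators with an unbounded random number of stages.

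## 4 APPLICATIONS

### 4.1 THE LENGTH OF THE INNER LOOP

Fix either case of (A2). Let $k^*$ be the least $k\ge1$ for which some envelope of that kind has a $k$-stage evaluator with accuracy $\varepsilon$.

**Corollary 1** *If $\varepsilon\le1/3$, $d\ge1/\varepsilon$ is even and $\rho\ge d^2$, then*

$$\frac{c\,\log(1/\varepsilon)}{\log\big(K\log(1/\varepsilon)\big)}\le k^*\le\Big\lceil\frac{\log(2/\varepsilon)}{\log K}\Big\rceil .$$

### 4.2 EXPLICIT ENVELOPES

Let $h=0$. Let $K_k(\rho)$ be the infimum of those $K$ for which, in every dimension, some $K$-personalizing envelope on $\mathcal F_d(\rho)$ has an exact $k$-stage evaluator.

**Corollary 2** *(a) For $k\ge1$ and $\rho\ge16$,*

$$\rho^{c/k}/k\le K_k(\rho)\le\max\{18,\rho^{1/k}\}.$$

*(b) Fix $K$, $k$ and any $\rho>0$. In large even dimension, no rule on $\mathcal F_d(\rho)$ produces convex functions $M_{1/K}\le E_f\le M_K$ that can be evaluated exactly at every point in $k$ stages.*

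Lemma 1 of the pFedFBE paper bounds the smoothness of the FBE by a constant that grows with $\rho$. By part (a), more stages can reduce this growth to a root of $\rho$, but they cannot remove it.

## 5 CONCLUSION

An explicit envelope cannot keep the convexity or the uniform smoothness of the Moreau envelope. Its inner loop is necessary, and its length is nearly optimal among all envelopes. We have not closed the $\log\log(1/\varepsilon)$ gap for constant $K$. Fixed dimension also remains open, as does the case of surrogates that are required only to share the minimizers of $f+h$.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

(a) The function $M_K$ is convex and $K$-smooth, and $M_{1/K}\le M_K\le f+h$. The update in Algorithm 1 is a $1/\lambda$-contraction. Its fixed point is $\theta^*=\mathrm{prox}_{(f+h)/\lambda}(w)$, and $\nabla M_\lambda(w)=\lambda(w-\theta^*)$.

If $\|\nabla f(w)\|\le1$, both $\theta^*$ and $\theta_1$ lie within $2/\lambda$ of $w$. So $\lambda\|\theta_k-\theta^*\|$ and $\|\theta_k-\theta_{k-1}\|$ are at most $2\lambda^{-k}$. The point $\theta_k$ minimizes the Moreau objective with $f$ linearized at $\theta_{k-1}$. Therefore

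$$V_k\le M_\lambda\le f(\theta_k)+h(\theta_k)+\tfrac\lambda2\|\theta_k-w\|^2\le V_k+\tfrac12\|\theta_k-\theta_{k-1}\|^2,\tag{6}$$

which bounds the error in the value.

(b) Successive increments shrink by a factor $\lambda\ge4$, so $\|\theta_k-\theta_{k-1}\|\le\|\theta_k-w\|$. Then (6) gives $M_{\lambda-1}\le V_k\le M_\lambda$.

The Jacobians satisfy $\theta_j'=I-H_{j-1}/\lambda$, where $H_j=\nabla^2f(\theta_j)\theta_j'$. By induction, $\theta_j'$ and $H_j$ have norm at most $2$ and Lipschitz constants at most $4\rho$ and $8\rho$, respectively. Differentiation gives

$$\nabla V_k=\nabla f(\theta_{k-1})+H_{k-1}^\top(\theta_k-\theta_{k-1}).$$

Where $\|\nabla f\|\le1$ we have $\|\theta_k-\theta_{k-1}\|\le\lambda^{-k}$. There the Lipschitz constant of $\nabla V_k$ is at most $2+8\rho\lambda^{-k}+8\le18$. ∎

### A.2 PROOF OF LEMMA 1

(a) We have $|\sigma|\le2/\eta$ and $\sigma',\sigma''=O(1)$. For $j\ge2$, the product $\beta_j$ involves only $q_l$ with $0\le l<j$, and $\eta r_l\ge r_j/\eta$ for these $l$. So its first and second partial derivatives are $O(\eta/r_j)$ and $O(\eta^2/r_j^2)$.

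It follows that $r_j^2\sigma(t_j)\beta_j$ is $O(\eta^3)$, with first partial derivatives $O(r_j)$ and second partial derivatives $O(1)$. This term does not involve $q_l$ for $l>j$. Summing over $j$ gives the bounds in (a), and also $\partial_bP=O^*(\eta)$. Every term of (3) has the factor $\chi(q_0)$, so $P=0$ when $|q_0|\le1$.

(b) Since $s^2\le\eta r_k$, the factor $\chi(t_l/\eta)$ of $\beta_{l+1}$ vanishes for all $l\ge j$.

(c) Take $b=1$ and let $D_j=\partial_jP/r_j$. Terms of index above $j$ contribute $O^*(r_{j+1}/r_j)=O^*(\eta^2)$ to $D_j$. Also $|\sigma'(t_j)-1|=O(\eta|t_j|)$. Hence, up to errors $O^*(\eta(1+\|t\|))$,

$$D_1=a\beta_1,\qquad D_j=\beta_j\quad(2\le j\le k).\tag{7}$$

Set $\omega_1=1$ and $\omega_j=a$ for $j\ge2$. Let the only nonzero entries of $\Omega_a$ be

$$(\Omega_a)_{j+1,j}=-(\Omega_a)_{j,j+1}=\frac{\omega_j}{r_jr_{j+1}},\qquad1\le j<k.$$

Then $\|\Omega_a\|\le4/r_k^2$. If $t_k=0$, (7) gives

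$$\begin{aligned}\langle\nabla P,\Omega_aq\rangle&=\sum_{j=1}^{k-1}\omega_j\,(t_jD_{j+1}-t_{j+1}D_j)\\&=t_1\beta_2+a\sum_{j=2}^{k-1}t_j(\beta_{j+1}-\beta_{j-1})+O^*\big(\eta(1+\|t\|^2)\big).\end{aligned}$$

For every $j\ge1$,

$$|t_j(\beta_{j+1}-\beta_{j-1})|\le|t_j|\,(1-\chi(t_j/\eta))\le2\eta.$$

So the two main terms add up to $t_1\beta_0+O^*(\eta)$, and $t_1\beta_0=\partial_aP$. ∎

### A.3 PROOF OF LEMMA 2

Prescribe the values and gradients of $P^i$ on $\mathcal N_i$. We verify (2) with $\Lambda_0=O^*(1)$. Within one set $\mathcal N_i$ it follows from Lemma 1(a).

Take $X\in\mathcal N_i$ and $X'\in\mathcal N_j$ with $i\ne j$. If the data vanish at both points, there is nothing to prove. By symmetry, assume that they do not vanish at $X$. Choose $q$ with $q_k=0$, $\|q\|\le50$ and $\|X-J_iq\|\le s^2$. Then $|q_0|\ge1-s^2$, so $\|t\|\ge1/2$. The choice $s=\eta^{4k}$ ensures

$$|\delta|\le s,\qquad\|\delta\Omega\|\le s,\qquad\|\Theta\|^2\le s.\tag{8}$$

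*Separation.* The distance from $J_iq$ to the range of $J_j$ is one of $\|(\sin\Theta)q\|$, $\|(\sin\Theta)Qq\|$ and $\|(\sin2\Theta)Qq\|$. We have $\|\Theta q\|=s\|t\|$ and $\|Qq-q\|\le50s$. So each of the three is at least $\frac s2(\|t\|-50s/r_k)\ge s\|t\|/3$. Hence

$$\|X-X'\|\ge s\|t\|/3-2s^2\ge s\|t\|/4.\tag{9}$$

In particular, the prescribed data agree wherever two of the sets overlap.

*Values.* The matrix $J_j^\top J_i$ is $Q^\top\cos\Theta$, $(\cos\Theta)Q$ or $Q^\top(\cos2\Theta)Q$. Let $\delta'\in\{\delta,-\delta,0\}$ be the corresponding change of the varying parameter from $\pi_i$ to $\pi_j$. By (8),

$$J_j^\top J_i=I-\delta'\Omega-c'\Theta^2+O(s^2),\qquad c'\in\{\tfrac12,2\}.$$

Write $\dot P$ for the derivative in the varying parameter. Taylor expansion at $(\pi_0,q)$ gives

$$P^j(J_iq)-P^i(J_iq)=\delta'\big(\dot P-\langle\nabla P,\Omega q\rangle\big)-c'\langle\nabla P,\Theta^2q\rangle+O^*(s^2).$$

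The first term is $O^*(s^2\|t\|^2)$, by Lemma 1(c) and $|\delta'|\le s^2/\eta$. For the second, Lemma 1(a) gives

$$\langle\nabla P,\Theta^2q\rangle=s^2\sum_{l=0}^kt_l\,\partial_lP/r_l=O^*(s^2\|t\|).$$

*Gradients.* Lemma 1(a) also gives $\Theta\nabla P=O^*(s)$. Together with (8), this shows that both $\nabla P^i(J_iq)$ and $\nabla P^j(J_iq)$ equal $(\nabla P,0)+O^*(s)$.

Moving from $J_iq$ to $X$ changes values and gradients by $O^*(s^2)$. Using (9), we obtain

$$P^i(X)-P^j(X)=O^*(\|X-X'\|^2),\qquad\nabla P^i(X)-\nabla P^j(X)=O^*(\|X-X'\|).$$

The single function $P^j$ satisfies (2) at $X$ and $X'$, in both orders. Hence so do the prescribed data, and Proposition 2 provides $G$. ∎

### A.4 PROOF OF LEMMA 3

*From gradients to values.* Suppose that the evaluator returns gradients with accuracy $\varepsilon=(Kk)^{-Ck}$. For any of our perturbations $p$, put $\psi(\tau)=\mathcal E_p(\tau x^i)$ on $[-1,2]$. By (5), $\psi(0)=0$, $0\le\psi\le25$, and $\psi+5W\tau^2$ is convex. Thus $\psi'$ has total variation $O(W)$ on $[0,1]$.

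A Riemann sum of $\psi'$ with $O(W/s^2)$ nodes therefore gives $\psi(1)$ within $s^2/2$. At each node take the median of $O(\log(W/s^2))$ estimates of $\psi'$. With probability at least $2/3$, all medians are accurate to $4\varepsilon/\mu\le s^2/2$. All these runs are parallel.

So in either case we have a $k$-stage algorithm that returns $\mathcal E_p(x^i)$ within $s^2$ with probability at least $2/3$. It uses at most $\exp(2\sqrt d)$ calls per stage.

*The two runs coincide.* We describe queries in the coordinates $x$. By construction,

$$J_i^\top Tx=\big(\langle g,z\rangle,\langle v^i,y\rangle,\langle u_1^i,z\rangle,\dots,\langle u^i_k,z\rangle\big),$$

where $v^i$ and the orthonormal frame $(u^i_l)$ are independent and uniform. The component of $Tx$ orthogonal to the range of $J_i$ is given by inner products with $k+1$ further unit vectors. These extend $v^i$ and $(u^i_l)$ to uniform orthonormal frames in their respective blocks.

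Run the algorithm at $x^i$, and answer stage $j$ from the version of $p^i$ in which (3) is truncated after index $j$. The queries of stage $j$ then depend only on the algorithm's coins and on $v^i,u^i_1,\dots,u^i_{j-1}$. Given these, each $u^i_l$ with $l\ge j$, and each of the $k+1$ further vectors, is uniform on the unit sphere of a subspace of dimension at least $n-k$.

Let $\zeta=s^2/(8k)$. For a query of norm at most $21$, each such inner product exceeds $\zeta$ in absolute value with probability at most $2\exp(-(n-k)\zeta^2/882)$. By (A1) and a union bound, the probability that this ever happens is at most $s^2$.

Suppose that it never happens, and let $x$ lie within $s^2/2$ of a stage-$j$ query of norm at most $21$. Then Lemma 1(b) applies to $J_i^\top Tx$, and $Tx\in\mathcal N_i$. The mollifier has radius $s^2/4$, so the truncated perturbation, $p^i$ and $p^*$ agree near the query. Near queries of norm above $21$, all three vanish. By induction on the stages, the actual runs on $p^i$ and on $p^*$ are identical.

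By Markov's inequality, outside a set of frames of probability $3s^2$, the runs differ with probability less than $1/3$ over the coins. For such frames, some outcome of the coins makes the two runs identical and both accurate. The two envelope values then differ by at most $2s^2$. For the other frames they differ by at most $25$. The expected difference is thus at most $77s^2$. ∎

### A.5 PROOF OF LEMMA 4

The law of $(p^i,x^i)$ depends on $i$ and on the step only through $\pi_i$. Hence we may write $\Psi(\pi_i)=\mathbb E\,\mathcal E_{p^i}(x^i)$.

With $\vartheta=3(1-\cos s)/(4-3\cos s)\le\frac32s^2$, we have

$$x^0=\tfrac{1-\vartheta}2(x^++x^-)+\vartheta\,(4v,z_0).$$

The weighted mean squared distance of these three points from $x^0$ is at most $11s^2$. By (5) and Jensen's inequality,

$$\mathcal E_{p^*}(x^0)\le\tfrac12\big(\mathcal E_{p^*}(x^+)+\mathcal E_{p^*}(x^-)\big)+38s^2+6Ws^2.$$

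Taking expectations and applying Lemma 3 gives $\Psi(\pi_0)\le\Psi(\pi_+)+200Ws^2$.

The path $(0,0)\to(0,1)\to(a,1)\to(a,0)$ can be divided into at most $5\eta/s^2$ steps. Therefore

$$\Psi(0,0)\le\Psi(a,0)+1000W\eta\le\Psi(a,0)+\frac{\alpha^2}{5000K}.$$

At $b=0$ the perturbation $p^0$ equals $p_{g+au_1,v}$. So $\Psi(a,0)=\mathbb E_u\Phi(g+au,z_0)+\frac94$ and $\Psi(0,0)=\Phi(g,z_0)+\frac94$. ∎

### A.6 PROOF OF THEOREM 1

Suppose that an evaluator exists, so that Lemma 4 applies. Near $(3v,0)$, the perturbation $p=p_{\hat g,v}$ equals $\alpha\langle\hat g,z\rangle$. By (4) and $\|\nabla^2p\|\le1/4$,

$$(f_p+h)(\Gamma(3v,z))\le\tfrac94+\alpha\langle\hat g,z\rangle+\tfrac12\|z\|^2\qquad\text{for all }z\ge0.\tag{10}$$

Now let $\|g\|\le2$ and $0\le\alpha g\le2\nu$ coordinatewise, and take $p=p_{g,v}$. At $\Gamma(3v,0)$, the convex function $f_p+h$ has value $\frac94$ and subgradient $(\frac32\mu v,0)$. Minimizing the corresponding affine minorant gives $M_{1/K}(\Gamma(3v,z))\ge\frac94-\frac98K\mu^2$ for every $z$. Thus $\Phi(g,z_0)\ge-\alpha^2/(5000K)$, and Lemma 4 yields

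$$\mathbb E_u\,\Phi(g+au,z_0)\ge-\frac{\alpha^2}{2500K}\qquad\text{for }a\in[0,2],\ \|z_0\|\le\tfrac18.\tag{11}$$

*Personalizing envelopes.* Take $g=z_0=0$ and $a=1$. By $E_f\le M_K$ and (10),

$$\Phi(u,0)\le\min_{z\ge0}\ \alpha\langle u,z\rangle+\tfrac{K+1}2\|z\|^2=-\frac{\alpha^2\|u_-\|^2}{2(K+1)}.$$

Since $\mathbb E\|u_-\|^2=\frac12$, this contradicts (11).

*Smoothing envelopes.* Let the coordinates of $\sqrt n\,g$ be independent and uniform on $\{0,1,2\}$. Then $\|g\|\le2$ and $0\le\alpha g\le2\nu$. Define $\xi$ by

$$\sqrt n\,\xi_l=1,\quad-2e^{-3/2},\quad e^{-2}\qquad\text{when }\sqrt n\,g_l=0,\ 1,\ 2,\text{ respectively}.$$

Let $\hat g=g+\gamma$, where $\gamma\sim\mathcal N(0,I/n)$ is independent of $g$. Then $\|\xi\|\le1$ and

$$\mathbb E\langle\hat g,\xi\rangle=\tfrac23\big(e^{-2}-e^{-3/2}\big)<-0.058.\tag{12}$$

The conditional mean $\bar\xi=\mathbb E[\xi\mid\hat g]$ is nonnegative. Indeed, with $\tau=\sqrt n\,\hat g_l$, Bayes' rule shows that $\bar\xi_l$ is a positive multiple of

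$$1-2e^{-3/2}e^{\tau-1/2}+e^{-2}e^{2\tau-2}=(1-e^{\tau-2})^2.$$

Put $r=\alpha/(40K)$, $\mathcal A=\{\|\hat g\|\le4\}$ and $Z=\mathbb E[1_{\mathcal A}\,\Phi(\hat g,r\xi)]$.

The event $\|\gamma\|\le2$ implies $\mathcal A$, and it fails with probability at most $e^{-n/2}$. Conditioning on $g$ and $\|\gamma\|$, and using (11) and $\Phi\ge-\frac94$, we get

$$Z\ge-\frac{\alpha^2}{2500K}-\tfrac94e^{-n/2}.$$

On the other hand, $\Phi(\hat g,\cdot)-\frac K2\|\cdot\|^2$ is concave on $\{\|z\|\le1/4\}$. On $\mathcal A$, Jensen's inequality, the bound $E_f\le f+h$ and (10) at $z=r\bar\xi\ge0$ give

$$\mathbb E[\Phi(\hat g,r\xi)\mid\hat g]\le\Phi(\hat g,r\bar\xi)+\tfrac K2r^2\le\alpha r\langle\hat g,\bar\xi\rangle+Kr^2.$$

By the Cauchy–Schwarz inequality, restricting (12) to $\mathcal A$ changes it by $O(e^{-n/4})$. Hence

$$Z\le-\frac{\alpha r}{20}+Kr^2=-\frac{\alpha^2}{1600K}.$$

By (A1), the two bounds on $Z$ are incompatible. ∎

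### A.7 PROOFS OF COROLLARIES 1 AND 2

A one-stage evaluator is also a two-stage evaluator. So we may assume $k\ge2$, at the cost of changing $c$.

For Corollary 1, the upper bound is Proposition 1(a). Theorem 1 forces $(Kk)^{Ck}>1/\varepsilon$. Either $k\ge\log(1/\varepsilon)$, or this inequality gives $Ck\log(K\log(1/\varepsilon))>\log(1/\varepsilon)$. Both cases yield the lower bound.

For Corollary 2(a), the upper bound is Proposition 1(b). Let $d$ be the largest even number not exceeding $\sqrt\rho$. Theorem 1 forces $(Kk)^{Ck}>d\ge\rho^{1/4}$, which is the lower bound.

For Corollary 2(b), take an even $d\ge(Kk)^{Ck}$ and let $R=d^2/\rho$. If $f\in\mathcal F_d(d^2)$, then $f^R=R^2f(\cdot/R)$ belongs to $\mathcal F_d(\rho)$. A rule $E$ as in (b) would make $f\mapsto R^{-2}E_{f^R}(R\,\cdot)$ a $K$-personalizing envelope on $\mathcal F_d(d^2)$ with an exact $k$-stage evaluator. This contradicts Theorem 1. ∎
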